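\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Confidence intervals for normal means under constrained dependence: a three-eighths law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how short a confidence interval for the mean of $n$ jointly normal outcomes can be when their dependency graph is unknown and each degree is at most $d$. The intervals of Aronow, Crawford and Zubizarreta have length of order $(d/n)^{1/2}$ standard deviations even when the outcomes happen to be independent. We show that, for $2\le d+1\le n/256$, the optimal expected length at independent, identically distributed outcomes is of order $d^{3/8}n^{-1/2}$. It is attained by a closed-form interval whose width is proportional to the fourth root of the absolute sample fourth cumulant. This interval has finite-sample coverage for arbitrary means and variances, and when these are equal across units its length adapts at the optimal rate to the largest correlation. The matching lower bound applies to every confidence set. The exponent falls to $1/3$ if correlations are known to be nonnegative, and to $1/4$ if the variance is known. The same rates hold for bounded outcomes obtained from normal ones by a known, strictly increasing Lipschitz transformation.\\[1em]
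\textbf{Keywords} adaptive inference, dependency graph, design effect, kurtosis, minimax lower bound
\end{abstract}

\section{Introduction}

Analysts of network data often know how many neighbors each unit has without knowing who those neighbors are. \citet{acz} showed that this information suffices for inference on a mean. They maximize a variance estimator over all dependency graphs that agree with the observed degrees and edges. Under homoskedasticity they also give a closed form, which multiplies the usual variance estimate by $D$, one plus the average degree. This design effect would be correct if all neighbors were perfectly correlated, and it is paid whatever the data look like. Methods that use no information about the graph give up the root-$n$ rate \citep{song,leung} or ask the analyst to supply the design effect \citep{subsamples}. Other work optimizes quadratic variance estimators for a known pattern of dependence \citep{yap}, or proves impossibility results for large clusters \citep{kojevnikov}. These results do not say how much of the factor $D$ is needed. One might suspect that all of it is, since the correlation in a bivariate normal sample cannot be estimated consistently once the pairings are lost \citep{baihsing}.

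In this paper we answer the question, up to constants, for jointly normal outcomes. Let $\hat\kappa_4$ be the fourth cumulant of the empirical distribution. We prove that when $D\le n/256$ the interval
\begin{equation}\label{eq:main}
 \overline X\ \pm\ \gamma\,(D/n)^{3/8}\,|\hat\kappa_4|^{1/4}
\end{equation}
has finite-sample coverage, for a constant $\gamma$ that depends only on the level. If the outcomes share a mean and a variance, and their correlations are at most $\rho$ in absolute value, its expected length is at most of the order given by the design effect
\[ D^{3/4}+D\rho . \]
The interval does not use $\rho$. When all degree bounds are equal and at most half of each is used up by observed edges, no confidence set has a worst-case length of smaller order, for any $\rho$. Thus the data can certify that correlations are of order $D^{-1/4}$, but not that they are smaller. We also find the optimal rates when correlations are nonnegative and when the variance is known, and we extend all three rates to a class of bounded outcomes. We know of no earlier upper or lower bound with the exponent $3/8$.

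Several ingredients come from earlier work. \citet{efron} and \citet{azriel} use Hermite expansions to describe how correlation distorts the histogram of normal variables, and \citet{beran} observe that fitting a mean and a variance removes the leading terms. That a single draw of a statistic can bound its own scale is the idea behind confidence intervals from one observation \citep{wall}. Requiring coverage on a large model while measuring length on a small one follows \citet{low}. Our lower bound uses the permanent method of \citet{han} for shuffled samples. Its new element is a sparse covariance matrix that contains a shock common to all units and leaves almost no trace in the sample skewness.

\section{Setting}

We observe outcomes $\X=(X_1,\ldots,X_n)$, integer degree bounds $d_1,\ldots,d_n\le n-1$, and a possibly empty graph $\G_R$ of known edges on $\{1,\ldots,n\}$, with degrees $d_i^R\le d_i$. The bounds and $\G_R$ are treated as fixed. A graph is a \emph{dependency graph} if the outcomes on any two disjoint, nonadjacent sets of vertices are independent. The following notion is taken from \citet{acz}.

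\begin{definition}[Compatibility]
A graph on $\{1,\ldots,n\}$ is compatible if it contains $\G_R$ and each vertex $i$ has degree at most $d_i$.
\end{definition}

\begin{assumption}[Joint normality]\label{as:normal}
$\X$ is multivariate normal, with means $\mu_i$ and covariance matrix $\Sigma$, and it has a compatible dependency graph.
\end{assumption}

For a normal vector, the second condition says that $\Sigma_{il}=0$ whenever $i\ne l$ are nonadjacent in some compatible graph. The target is $\mu=n^{-1}\sum_i\mu_i$. We summarize the constraints by
\[ D=1+\frac1n\sum_i d_i,\qquad D_0=1+\min_i\,(d_i-d_i^R). \]
If no edges are observed and every $d_i=d$, then $D=D_0=d+1$.

We consider three models, indexed by the order of the cumulant that will be used in each.

\begin{definition}[Models]
Let $\cP_4$ be the set of all laws satisfying Assumption \ref{as:normal}. Let $\cP_3\subset\cP_4$ consist of those with nonnegative covariances, and $\cP_2\subset\cP_4$ of those with all variances equal to one. For $0\le\rho\le1$, let $\cP_k(\rho)\subset\cP_k$ consist of the laws with a common mean, a common variance $\sigma^2>0$, and correlations at most $\rho$ in absolute value.
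\end{definition}

In particular, $\cP_k(0)$ contains only independent, identically distributed samples. Fix $\alpha\in(0,1)$, and write $|\cC|$ for the Lebesgue measure of a measurable confidence set $\cC=\cC(\X)$.

\begin{definition}[Honesty and length]
The set $\cC$ is honest over a family of laws if $\Pr(\mu\in\cC)\ge1-\alpha$ under each of them. Its worst-case length is
$L_k(\cC;\rho)=\sup_{P\in\cP_k(\rho)}\E_P|\cC|/\sigma$.
\end{definition}

Throughout, $k\in\{2,3,4\}$, $C$ denotes absolute constants, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$. Let $H_j$ be the monic Hermite polynomials, let $\xi$ be a standard normal vector, and let $\|\cdot\|$ be the Euclidean norm of a vector or tensor. We use three facts, the first two of which can be found in \citet{janson}.

\begin{itemize}
\item[(F1)] If $Z,Z'$ are jointly standard normal with correlation $r$, then $\E H_j(Z)H_l(Z')$ equals $j!\,r^j$ for $j=l$ and zero otherwise. If a polynomial $p(\xi)$ of degree at most $k$ has degree-$k$ part $\ip{S}{\xi^{\otimes k}}$, with $S$ symmetric, then $\E p^2\ge k!\,\|S\|^2$.
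\item[(F2)] If $F=\sum_jF_j$, with $F_j$ in the $j$th Wiener chaos, then $\|F\|_4^2\le\sum_j3^j\|F_j\|_2^2$.
\item[(F3)] There is an absolute constant $C_0$ such that every nonzero polynomial $p(\xi)$ of degree at most $k$ satisfies $\Pr(|p|\le t\|p\|_2)\le C_0k\,t^{1/k}$ for all $t>0$ \citep[Theorem 8]{cw}.
\end{itemize}

\section{Variance estimation}

Let $M_j=n^{-1}\sum_iX_i^j$, and define
\begin{equation}\label{eq:K}
\begin{split}
 K_2&=M_2-M_1^2-1,\\
 K_3&=M_3-3M_1M_2+2M_1^3,\\
 K_4&=M_4-4M_1M_3-3M_2^2+12M_1^2M_2-6M_1^4 .
\end{split}
\end{equation}
These are the cumulants of the empirical distribution minus those of a standard normal variable, so $K_4=\hat\kappa_4$. With $\delta=D/n$, our variance estimators are
\[ \widehat V^{(k)}=\delta^{1-1/k}\,|K_k|^{2/k}. \]
They are not consistent. The information about dependence lies in the size of the sampling error of $K_k$, which we compare with the quantities
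\[ q_j=\frac1{n^2}\sum_{i,l}|\Sigma_{il}|^j . \]

\subsection{General case}

We first show that dependence cannot inflate $\var(\overline X)$ by much without also inflating $K_k$.

\begin{lemma}\label{lem:dominate}
If $\delta\le1/256$, then under every law in $\cP_k$,
\[ \var(\overline X)\le q_1\le\delta^{1-1/k}\,\|K_k\|_2^{2/k}. \]
\end{lemma}

\begin{proof}
The first inequality is immediate. At most $nD$ entries of $\Sigma$ are nonzero, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
 q_j\le\delta^{1-j/k}q_k^{j/k},\qquad 1\le j\le k.
\end{equation}
It therefore suffices to prove that $q_k\le\E K_k^2$.

Write $X_i=\mu_i+\ip{x_i}{\xi}$, where $\ip{x_i}{x_l}=\Sigma_{il}$, and put $T_j=n^{-1}\sum_ix_i^{\otimes j}$. Then $\|T_j\|^2=n^{-2}\sum_{i,l}\Sigma_{il}^j\le q_j$. Equality holds for $j=k$, because either $k$ is even or the covariances are nonnegative.

The degree-$k$ part of $K_k$, as a polynomial in $\xi$, does not involve the means. Its tensor $S$ is obtained from \eqref{eq:K} by dropping the constant, replacing $M_j$ by $T_j$, and replacing products by symmetrized tensor products. Symmetrization does not increase the norm. Hence, by \eqref{eq:holder}, a product of $p$ factors whose orders sum to $k$ has norm at most $\delta^{(p-1)/2}q_k^{1/2}$. For $k=2,3,4$ it follows that $\|S\|$ is at least $q_k^{1/2}$ times
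\[ 1-\delta^{1/2},\qquad 1-3\delta^{1/2}-2\delta,\qquad 1-7\delta^{1/2}-12\delta-6\delta^{3/2}, \]
respectively. These factors exceed $9/10$, $4/5$ and $1/2$. By (F1), $\E K_k^2\ge k!\,\|S\|^2\ge q_k$.
\end{proof}

\subsection{Bounds under equal means and variances}

When the outcomes are identically distributed, $K_k$ is no larger than the preceding proof requires.

\begin{lemma}\label{lem:size}
Under every law in $\cP_k(\rho)$,
\[ \E|K_k|\le Cq_k^{1/2}\le C\sigma^k\{(1+D\rho^k)/n\}^{1/2}. \]
\end{lemma}

\begin{proof}
Let $h_j=n^{-1}\sum_i\sigma^jH_j\{(X_i-\mu)/\sigma\}$. The generating function of the Hermite polynomials gives
\[ \log\Big(1+\sum_{j\ge1}\frac{h_jt^j}{j!}\Big)=\log\Big(\frac1n\sum_ie^{tX_i}\Big)-\mu t-\frac{\sigma^2t^2}{2}. \]
Compare coefficients of $t^k$, recalling that $\sigma=1$ when $k=2$. This shows that $K_k$ is given by \eqref{eq:K} with $h_j$ in place of $M_j$ and the constant omitted. By (F1) and Jensen's inequality, $\E h_j^2\le j!\,q_j\le j!\,q_k^{j/k}$ for $j\le k$. By (F2), $\|h_j\|_4\le Cq_k^{j/(2k)}$. Each monomial in $K_k$ has at most four factors, whose orders sum to $k$, so H\"older's inequality proves the first bound. For the second, $\Sigma$ has $n$ diagonal entries equal to $\sigma^2$ and at most $nD$ other nonzero entries, each at most $\rho\sigma^2$ in absolute value.
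\end{proof}

\section{Confidence intervals}

Let $\cC_k$ be the closed interval $\overline X\pm\gamma\sqrt{\widehat V^{(k)}}$. For $k=4$ this is \eqref{eq:main}.

\begin{proposition}\label{prop:upper}
Suppose $D\le n/256$, and let $\gamma=8\sqrt2\,C_0\,\alpha^{-3/2}$. Then $\cC_k$ is honest over $\cP_k$, and for every $\rho\in[0,1]$,
\[ L_k(\cC_k;\rho)\le C_\alpha\Big(\frac{D^{1-1/k}+D\rho}{n}\Big)^{1/2}. \]
\end{proposition}

\begin{proof}
Coverage is trivial if $\Sigma=0$, so assume otherwise. By Chebyshev's inequality, $|\overline X-\mu|\le(2q_1/\alpha)^{1/2}$ with probability at least $1-\alpha/2$. By Lemma \ref{lem:dominate} and (F3),
\[ \Pr\Big\{\gamma\sqrt{\widehat V^{(k)}}<(2q_1/\alpha)^{1/2}\Big\}
 \le\Pr\Big\{|K_k|^{1/k}\le\frac{(2/\alpha)^{1/2}}{\gamma}\|K_k\|_2^{1/k}\Big\}
 \le\frac{4C_0(2/\alpha)^{1/2}}{\gamma}=\frac\alpha2 . \]
This proves honesty. Under $\cP_k(\rho)$, Jensen's inequality and Lemma \ref{lem:size} give
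\[ \E\widehat V^{(k)}\le C\sigma^2\Big(\frac Dn\Big)^{1-1/k}\Big(\frac{1+D\rho^k}{n}\Big)^{1/k}
 \le C\sigma^2\,\frac{D^{1-1/k}+D\rho}{n}. \]
The bound on length follows by taking square roots.
\end{proof}

The constant in Proposition \ref{prop:upper} is not meant for use. With bounded degrees, the scaling considered by \citet{acz}, a small explicit constant suffices.

\begin{proposition}\label{prop:explicit}
Consider a sequence of laws in $\cP_4$ along which $d_i$, $|\mu_i|$ and $\Sigma_{ii}$ are uniformly bounded and $n^{-1}\sum_i\Sigma_{ii}$ is bounded away from zero. If $\gamma=\{3/(4\pi\alpha^2)\}^{1/8}$, then $\liminf_{n\to\infty}\Pr(\mu\in\cC_4)\ge1-\alpha$.
\end{proposition}

\begin{proof}
Write $X_i=\mu_i+\Sigma_{ii}^{1/2}Z_i$ and $U_n=n^{1/2}(\overline X-\mu)$. The quantity $Q_n=nq_4$ is bounded above and away from zero, and \eqref{eq:holder} gives $\var(U_n)\le D^{3/4}Q_n^{1/4}$. Since $M_j-\E M_j=O_p(n^{-1/2})$, a Taylor expansion of \eqref{eq:K} yields
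\[ n^{1/2}K_4=b_n+W_n+R_n+o_p(1),\qquad W_n=n^{-1/2}\sum_i\Sigma_{ii}^2H_4(Z_i). \]
Here $b_n$ is nonrandom, and $R_n$ is $n^{-1/2}$ times a linear combination, with bounded coefficients, of the $H_j(Z_i)$ for $1\le j\le3$. By (F1), $W_n$ has variance $24Q_n$ and is uncorrelated with $(U_n,R_n)$.

Any subsequence has a further subsequence along which $D$, $Q_n$ and the covariance matrix of $(U_n,R_n,W_n)$ converge, and $b_n\to b\in[-\infty,\infty]$. Denote the first two limits by $D$ and $Q$. Normalized sums with bounded third moments on a dependency graph of bounded degree are asymptotically normal \citep[Theorem 2.7]{chenshao}. Hence $(U_n,R_n,W_n)$ has a normal limit $(U,R,W)$, in which $W$ is independent of $(U,R)$.

The interval misses $\mu$ only if $|n^{1/2}K_4|\le U_n^4/(\gamma^4D^{3/2})$. If $b$ is infinite, the probability of this event tends to zero. Otherwise we condition on $(U,R)$ and bound the density of $W$ by $(48\pi Q)^{-1/2}$. Because $\E U^4\le3D^{3/2}Q^{1/2}$, the upper limit of the probability is at most
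\[ \frac{2\,\E U^4}{\gamma^4D^{3/2}(48\pi Q)^{1/2}}\le\frac{6}{\gamma^4(48\pi)^{1/2}}=\alpha . \qedhere \]
\end{proof}

\section{Lower bounds}

We now show that the rates in Proposition \ref{prop:upper} cannot be improved. The idea is to split the outcomes into a common shock, which is confounded with the mean, and a remainder that looks like an independent sample.

\subsection{Two preliminary lemmas}

The first lemma is a standard averaging argument, and turns a common shock into a bound on length.

\begin{lemma}\label{lem:shock}
Let $\X_\theta=(\theta+\zeta)\one+\Y$, where $\zeta\sim N(0,v)$ with $v>0$, and the random vector $\Y$ is independent of $\zeta$. Let $\beta\in(0,1)$, and define $A$ by $\Pr(|\zeta|>A)=\beta/2$. If $\Pr\{\theta\in\cC(\X_\theta)\}\ge\beta$ for all $|\theta|\le A$, then
\[ \sup_{|\theta|\le3A}\E|\cC(\X_\theta)|\ge\beta v^{1/2}/5 . \]
\end{lemma}

\begin{proof}
Put $\lambda(t)=\E|\cC(t\one+\Y)|$. Integrate the coverage probability over $|\theta|\le A$, discard the event $|\zeta|>A$, and bound the density of $\zeta$ by $(2\pi v)^{-1/2}$. This gives
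\[ A\beta\le(2\pi v)^{-1/2}\int_{-2A}^{2A}\int_{-A}^{A}\Pr\{\theta\in\cC(t\one+\Y)\}\,d\theta\,dt
 \le(2\pi v)^{-1/2}\int_{-2A}^{2A}\lambda(t)\,dt . \]
On the other hand, $\int_{-3A}^{3A}\E\lambda(\theta+\zeta)\,d\theta\ge\frac12\int_{-2A}^{2A}\lambda(t)\,dt$. The supremum is therefore at least $\beta(2\pi v)^{1/2}/12$.
\end{proof}

The second lemma is a variant, for an arbitrary reference law, of a bound of \citet{han}. We prove it by their method in the Appendix.

\begin{lemma}\label{lem:perm}
Let $P^\pi$ be the law of independent draws from $P_1,\ldots,P_n$, listed in uniformly random order. For a law $Q$, put
\[ I=\frac1n\sum_i\chi^2(P_i\,\|\,Q),\qquad J=n\,\chi^2\Big(\frac1n\sum_iP_i\,\Big\|\,Q\Big). \]
Then $\TV(P^\pi,Q^{\otimes n})\le\{2(I+J)\}^{1/2}$.
\end{lemma}

\subsection{A common shock on a sparse graph}\label{sec:construction}

Suppose $D_0\ge16$, and put $\delta_0=D_0/n$, $B=\lfloor D_0/16\rfloor$ and $m=\lceil n/B\rceil$. Prepare $n$ tickets with labels in $\{1,\ldots,m\}$, using each label $b$ either $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times. Call this count $n_b$, so that $n/(2m)\le n_b\le B$. Deal the tickets at random, one to each unit, in four independent rounds. Let $\ell_{is}$ be the label that unit $i$ receives in round $s$. We call the array $(\ell_{is})$ the \emph{design}. Each unit shares a label with at most $16B\le D_0$ units, itself included.

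Let $e_1,\ldots,e_m$ be the standard basis, and put $y_b=\{n/(mn_b)\}^{1/2}e_b$ and $\bar y=\sum_b(n_b/n)y_b$. Then
\[ \|y_b\|^2\le2,\qquad \ip{y_b}{\bar y}=\|\bar y\|^2=1/m . \]
Choose the weights
\[ w=(1,0,0,0)\quad\text{if }k\in\{2,3\},\qquad w=\tfrac1{18}(3,4,5,-6)\quad\text{if }k=4 . \]
In both cases $\sum_s|w_s|=1$ and $\sum_sw_s\ge1/3$. In the second case $\sum_sw_s^3=0$, since $3^3+4^3+5^3=6^3$. For $0<r\le1$, define
\[ a_i=(r/2)^{1/2}\sum_sw_sy_{\ell_{is}},\qquad
 \bar a=\frac1n\sum_ia_i=(r/2)^{1/2}\Big(\sum_sw_s\Big)\bar y,\qquad u_i=a_i-\bar a . \]
The vector $\bar a$ does not depend on the design. Let $v=\|\bar a\|^2=r(\sum_sw_s)^2/(2m)$. Since $\delta_0/64\le1/m\le\delta_0/16$,
\begin{equation}\label{eq:v}
 r\delta_0/1152\le v\le r\delta_0 .
\end{equation}
Moreover $\|a_i\|^2\le r$ and $\ip{a_i}{\bar a}=v$ for every $i$, so that
\begin{equation}\label{eq:u}
 \ip{u_i}{\bar a}=0,\qquad \ip{u_i}{u_l}=\ip{a_i}{a_l}-v,\qquad \|u_i\|^2\le r,\qquad \sum_iu_i=0 .
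\end{equation}

Let $\xi\in\mathbb R^m$ and $\varepsilon\in\mathbb R^n$ be standard normal, independent of each other and of the design. Set
\begin{equation}\label{eq:X}
 \zeta=\ip{\bar a}{\xi},\qquad Y_i=\ip{u_i}{\xi}+(1-\|u_i\|^2)^{1/2}\varepsilon_i,\qquad
 \X_\theta=\theta\one+\frac{\zeta\one+\Y}{(1+v)^{1/2}} .
\end{equation}
By \eqref{eq:u}, $\zeta\sim N(0,v)$ is independent of $\Y$ and the design. Given the design, $\X_\theta$ is normal with means $\theta$, unit variances, and covariances $\ip{a_i}{a_l}/(1+v)$ for $i\ne l$. These covariances are at most $r$ in absolute value, are nonnegative when $k=3$, and vanish unless $i$ and $l$ share a label. Adding the label-sharing edges to $\G_R$ raises each degree by at most $D_0-1$, and so gives a compatible dependency graph. Thus, for every design, the law of $\X_\theta$ belongs to $\cP_k(r)$.

\begin{lemma}\label{lem:hide}
Let $r=\epsilon D_0^{-1/k}$ with $0<\epsilon\le1/6$. There is a random variable $s^2\in[5/6,7/6]$, equal to $1+v$ when $k=2$, with the following property. If $\Y^0$ has independent $N(0,s^2)$ coordinates given $s^2$, then the unconditional laws of $\Y$ and $\Y^0$ are within $C\epsilon^{1/2}$ in total variation.
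\end{lemma}

\begin{proof}
Given the design and $\xi$, the $Y_i$ are independent with laws $P_i=N(\ip{u_i}{\xi},1-\|u_i\|^2)$. The law of the design is invariant under relabeling the units. Shuffling the coordinates of $\Y$ therefore leaves its unconditional law unchanged, and we may apply Lemma \ref{lem:perm} conditionally on the design and $\xi$.

\emph{Step 1: Hermite coefficients.} Let $\phi$ denote the standard normal law. The generating function of the $H_j$ shows that
\[ f_i=\frac{dP_i}{d\phi}=\sum_{j\ge0}\frac{c_{ij}}{j!}H_j,\qquad
 c_{ij}=\|u_i\|^jH_j\Big(\frac{\ip{u_i}{\xi}}{\|u_i\|}\Big), \]
where $c_{ij}=0$ for $j\ge1$ if $u_i=0$. Put $c_j=n^{-1}\sum_ic_{ij}$. Then $c_1=0$ by \eqref{eq:u}. Averaging over $\xi$ and using (F1),
\[ \E_\xi c_{ij}^2\le j!\,r^j,\qquad \E_\xi c_j^2=j!\,t_j,\qquad t_j=\frac1{n^2}\sum_{i,l}\ip{u_i}{u_l}^j . \]
Every inner product here is at most $r$ in absolute value, and for each $i$ all but at most $D_0$ of them equal $-v$. Thus, by \eqref{eq:v},
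\begin{equation}\label{eq:tj}
 t_j\le\delta_0r^j+v^j\le2\delta_0r^j\qquad(j\ge1).
\end{equation}

\emph{Step 2: cancellation at order three.} Suppose $k=4$. If units 1 and 2 drew their tickets with replacement, then $u_1$ and $u_2$ would be independent. Each would be a sum $(r/2)^{1/2}\sum_sw_s\eta_s$ of independent copies $\eta_s$ of a centered vector $\eta$. We would then have
\[ \E u_1^{\otimes3}=(r/2)^{3/2}\Big(\sum_sw_s^3\Big)\E\eta^{\otimes3}=0,\qquad
 \E\ip{u_1}{u_2}^3=\|\E u_1^{\otimes3}\|^2=0 . \]
In each round, sampling with and without replacement can be coupled to agree with probability $1-1/n$. Under the actual design, therefore, $\E\ip{u_1}{u_2}^3\le8r^3/n$. Adding the diagonal terms gives
\begin{equation}\label{eq:t3}
 \E t_3\le9r^3/n\qquad(k=4).
\end{equation}

\emph{Step 3: the reference law.} Let $\tau=c_2$ if $k\ge3$, and $\tau=v$ if $k=2$. Let $\Omega=\{|\tau|\le1/6\}$, which always holds when $k=2$. Set $s^2=1+\tau$ on $\Omega$ and $s^2=1$ otherwise, and let $Q=N(0,s^2)$. By \eqref{eq:v}, \eqref{eq:tj} and (F2),
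\begin{equation}\label{eq:tau}
 \E\tau^2\le4\delta_0r^2,\qquad \E\tau^4\le C\delta_0^2r^4,\qquad \Pr(\Omega^c)\le Cr^2 .
\end{equation}
On $\Omega$, the density $g=dQ/d\phi=\sum_jg_jH_j/j!$ has $g_j=0$ for odd $j$, and
\[ g_{2l}=\frac{(2l)!}{2^l\,l!}\,\tau^l,\qquad \frac{3^{2l}g_{2l}^2}{(2l)!}\le(9\tau^2)^l,\qquad 9\tau^2\le\frac14 . \]
Also $\int g^{-2}\,d\phi=s^2(3-2/s^2)^{-1/2}\le4$. For a law $P$ with density $f=\sum_jb_jH_j/j!$ relative to $\phi$, the Cauchy--Schwarz inequality and (F2) then give
\begin{equation}\label{eq:chi}
 \chi^2(P\,\|\,Q)=\int\frac{(f-g)^2}{g}\,d\phi\le2\|f-g\|_{L^4(\phi)}^2\le2\sum_{j\ge1}\frac{3^j(b_j-g_j)^2}{j!} .
\end{equation}

\emph{Step 4: the two divergences.} Applying \eqref{eq:chi} to each $P_i$, and using $3r\le1/2$,
\[ \E(I1_\Omega)\le4\sum_{j\ge1}(3r)^j+C\,\E\tau^2\le Cr . \]
Now apply \eqref{eq:chi} to $n^{-1}\sum_iP_i$, whose coefficients are the $c_j$. The term $j=1$ vanishes, and so does the term $j=2$ when $k\ge3$. With $j_0=\min(k,3)$,
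\[ \E(J1_\Omega)\le4n\sum_{j\ge j_0}3^j\,\E t_j+4n\,\E\Big\{1_\Omega\sum_{l:\,2l\ge j_0}(9\tau^2)^l\Big\}. \]
In the first sum, the terms with $j\ge k$ contribute at most $CD_0r^k$ by \eqref{eq:tj}. The only other term is $j=3$ when $k=4$, and it contributes at most $Cr^3$ by \eqref{eq:t3}. By \eqref{eq:tau}, the second sum contributes at most $CD_0r^2$ when $k=2$, and at most $Cn\delta_0^2r^4\le CD_0r^k$ when $k\ge3$. Altogether,
\[ \E\{(I+J)1_\Omega\}\le C(r+D_0r^k)\le C\epsilon . \]
By convexity of total variation, Lemma \ref{lem:perm} and Jensen's inequality, the distance between the laws of $\Y$ and $\Y^0$ is at most $\Pr(\Omega^c)+(2C\epsilon)^{1/2}$. The claim follows from \eqref{eq:tau}.
\end{proof}

\subsection{Optimal length}

The lower bound needs coverage only under equal means and variances, and it places no restriction on the degrees.

\begin{proposition}\label{prop:lower}
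If $\cC$ is honest over $\cP_k(1)$, then for every $\rho\in[0,1]$,
\[ L_k(\cC;\rho)\ge c_\alpha\Big(\frac{D_0^{1-1/k}+D_0\rho}{n}\Big)^{1/2}. \]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:shock} three times, always with $\beta=(1-\alpha)/2$.

First suppose $D_0<16$. An independent $N(\theta,1)$ sample has the form required by the lemma, with $\zeta=\overline X-\theta$ and $v=1/n$. Hence $L_k(\cC;\rho)\ge\beta n^{-1/2}/5$, which suffices. From now on let $D_0\ge16$.

If $\rho>0$, take $r=\rho$ in \eqref{eq:X} and fix any design. The law of $\X_\theta$ lies in $\cP_k(\rho)$, and its common shock has variance $v/(1+v)\ge v/2$. The lemma and \eqref{eq:v} give $L_k(\cC;\rho)\ge c_\alpha(D_0\rho/n)^{1/2}$.

Finally, take $r=\epsilon D_0^{-1/k}$, with $\epsilon=\epsilon(\alpha)$ so small that the distance in Lemma \ref{lem:hide} is at most $\beta$. Honesty for each design implies $\Pr\{\theta\in\cC(\X_\theta)\}\ge1-\alpha$ when the design is random. Define $\X^0_\theta$ by replacing $\Y$ in \eqref{eq:X} with a copy of $\Y^0$ independent of $\zeta$. Then $\Pr\{\theta\in\cC(\X^0_\theta)\}\ge\beta$ for every $\theta$, and so
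\[ \sup_\theta\E|\cC(\X_\theta^0)|\ge\frac\beta5\Big(\frac v2\Big)^{1/2}\ge c_\alpha\Big(\frac{D_0^{1-1/k}}{n}\Big)^{1/2}. \]
Given $\zeta$ and $s^2$, the vector $\X_\theta^0$ is an independent normal sample with variance $s^2/(1+v)$. This variance is at most $7/6$, and it equals one when $k=2$. The law of $\X_\theta^0$ is therefore a mixture of laws in $\cP_k(0)$, and the left side is at most $(7/6)^{1/2}L_k(\cC;0)$. Since $L_k(\cC;\rho)\ge L_k(\cC;0)$, the two bounds together prove the proposition.
\end{proof}

Combining Propositions \ref{prop:upper} and \ref{prop:lower} gives the main result.

\begin{corollary}\label{cor:rate}
Suppose that $d_i=d$ and $d_i^R\le d/2$ for all $i$, and that $2\le d+1\le n/256$. Then, uniformly in $\rho\in[0,1]$ and up to factors depending only on $\alpha$,
\[ \inf_{\cC\text{ honest over }\cP_k}L_k(\cC;\rho)\ \asymp\ \Big(\frac{d^{1-1/k}+d\rho}{n}\Big)^{1/2}, \]
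and the single interval $\cC_k$ attains this order for every $\rho$. At $\rho=0$ the optimal length is of order $d^{3/8}n^{-1/2}$ in general, $d^{1/3}n^{-1/2}$ under nonnegative correlations, and $d^{1/4}n^{-1/2}$ under known variance.
\end{corollary}

The exponents have a simple interpretation. Correlations of size $\rho$ among $d$ neighbors add about $d\rho^j$ to the standardized variance of the $j$th sample Hermite coefficient. An unknown mean conceals the first coefficient, and an unknown variance conceals the second. Correlations of both signs can cancel in the third. Nothing can cancel in the fourth, which reveals the dependence once $d\rho^4$ is large.

\citet{acz} assume bounded outcomes. The same rates occur among such outcomes, for instance for logit-normal proportions.

\begin{corollary}\label{cor:bounded}
Let $\psi$ be a known, bounded, strictly increasing Lipschitz function. Suppose that we observe $\psi(X_1),\ldots,\psi(X_n)$ and that the target is $n^{-1}\sum_i\E\psi(X_i)$. Under the conditions of Corollary \ref{cor:rate}, the optimal length has the same order, up to factors depending only on $\alpha$ and $\psi$.
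\end{corollary}

\begin{proof}
The observations determine $\X$. Let $\Lambda$ be the Lipschitz constant, so that $\var\{\psi(X_i)\}\le\Lambda^2\Sigma_{ii}$. Expanding in Hermite polynomials and using (F1) gives $|\cov\{\psi(X_i),\psi(X_l)\}|\le\Lambda^2|\Sigma_{il}|$. The average of the $\psi(X_i)$ thus has variance at most $\Lambda^2q_1$. The proof of Proposition \ref{prop:upper} applies to the interval centered at this average with half-width $\Lambda\gamma\sqrt{\widehat V^{(k)}}$.

The proof of Proposition \ref{prop:lower} uses coverage only at laws with $N(\theta,1)$ marginals and $|\theta|\le A_\alpha$, for a constant $A_\alpha$. At these laws the target is $G(\theta)=\E\psi(\theta+Z)$ with $Z$ standard normal, and $G'$ is continuous and positive. Given an honest set $\cC$, apply that proof to $\{\theta:|\theta|\le A_\alpha,\ G(\theta)\in\cC\}$. The measure of this set is at most $|\cC|/\min_{|\theta|\le A_\alpha}G'(\theta)$.
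\end{proof}

\section{Application: comparison with the maximal compatible interval}

Suppose that no edges are observed, every $d_i$ equals a fixed $d$, and the outcomes are in fact an independent $N(\theta,\sigma^2)$ sample. The closed-form variance estimator of \citet{acz} is $D\hat\sigma^2/n$. Their general estimator, the maximum of
\[ \frac1{n^2}\sum_{i,l}(1_{i=l}+A_{il})(X_i-\overline X)(X_l-\overline X) \]
over compatible adjacency matrices $A$, is asymptotically the same. Indeed, it is at most $D\hat\sigma^2/n$ by the inequality $2xy\le x^2+y^2$. Sorting the outcomes and joining consecutive groups of $d+1$ into cliques attains this value up to $O_p(n^{-2}\log n)$.

At the 95\% level, Proposition \ref{prop:explicit} allows $\gamma\approx1.77$. Here $n^{1/2}K_4$ converges in law to $N(0,24\sigma^8)$ and is bounded in $L^1$ by Lemma \ref{lem:size}. The expected half-width of \eqref{eq:main} is therefore asymptotic to
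\[ \gamma\,24^{1/8}\,\E|Z|^{1/4}\,\sigma D^{3/8}n^{-1/2}\approx2.32\,\sigma D^{3/8}n^{-1/2}, \]
compared with $1.96\,\sigma D^{1/2}n^{-1/2}$. Table \ref{tab:lengths} evaluates these limits. The cumulant interval is the shorter one for every $d\ge3$.

\begin{table}[ht]
\centering
\caption{Limiting expected half-widths of 95\% intervals at independent normal outcomes, in units of $\sigma n^{-1/2}$.}
\label{tab:lengths}
\begin{tabular}{lrrrr}
Degree bound $d$ & 3 & 16 & 100 & 1000\\ \hline
Maximal compatible interval & 3.92 & 8.08 & 19.70 & 62.01\\
Cumulant interval \eqref{eq:main} & 3.90 & 6.72 & 13.10 & 30.97
\end{tabular}
\end{table}

\section{Discussion}

For jointly normal outcomes, the design effect $D$ attached to an unknown dependency graph can be reduced by a power of $D$, and Corollary \ref{cor:rate} identifies the best power. The improvement requires no knowledge of which units are linked. It disappears in the worst case $\rho=1$, where Proposition \ref{prop:lower} confirms the order of the intervals of \citet{acz} under the conditions of that corollary.

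We note four limitations. (i) Normal marginals alone do not justify \eqref{eq:main}. Divide the units into cliques of size $d+1$, and let $X_i$ be an independent half-normal variable multiplied by a random sign shared within the clique. Then $n\,\var(\overline X)=1+2d/\pi$, while $n^{1/2}K_4$ still converges to $N(0,24)$, so the limiting coverage tends to zero as $d$ grows. Nor do our results cover binary outcomes, such as the HIV status studied by \citet{acz}. (ii) Unequal means and variances do not harm coverage, but they can keep $K_4$ away from zero and make the interval much longer than the Wald interval. (iii) The upper and lower bounds match only when $D_0$ is comparable to $D$. We have not determined the optimal length for very unequal degree bounds, or when nearly all edges are observed. (iv) The rates are sharp, but we have not found the optimal constants.

\appendix
\section{Proof of Lemma \ref{lem:perm}}

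We may assume that $I+J\le1/2$, since otherwise the bound exceeds one. Let $f_i=dP_i/dQ$, and take inner products in the span of $1,f_1,\ldots,f_n$ in $L^2(Q)$. The density of $P^\pi$ relative to $Q^{\otimes n}$ is the average over permutations $\pi$ of $\prod_if_{\pi(i)}(x_i)$. Hence
\[ 1+\chi^2(P^\pi\,\|\,Q^{\otimes n})=\frac1{n!}\sum_\pi\prod_i\ip{f_i}{f_{\pi(i)}} . \]
Let $\lambda_0\ge\lambda_1\ge\cdots\ge0$ be the eigenvalues of $M=n^{-1}\sum_if_i\otimes f_i$, with orthonormal eigenvectors $\varphi_a$. Let the $z_a$ be independent standard complex normal variables, and put $z(f)=\sum_a\ip{f}{\varphi_a}z_a$. By Wick's formula, the sum over $\pi$ equals $\E\prod_i|z(f_i)|^2$. The arithmetic--geometric mean inequality bounds this by $\E(\sum_a\lambda_a|z_a|^2)^n$. Since the $|z_a|^2$ are independent standard exponential variables,
\begin{equation}\label{eq:hn}
 1+\chi^2(P^\pi\,\|\,Q^{\otimes n})\le\sum_{p_0+p_1+\cdots=n}\ \prod_a\lambda_a^{p_a}.
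\end{equation}

We have $\lambda_0\ge\ip{M1}{1}=1$ and $\operatorname{tr}M=1+I$, so $\sum_{a\ge1}\lambda_a\le I$. To bound $\lambda_0$, take a unit vector $x+y$ with $x$ constant and $y\perp1$. Because $\|n^{-1}\sum_i(f_i-1)\|^2=J/n$,
\begin{align*}
 \ip{M(x+y)}{x+y}&=\frac1n\sum_i\big(x+\ip{f_i-1}{y}\big)^2
 \le x^2+2|x|(J/n)^{1/2}\|y\|+I\|y\|^2\\
 &\le(1+2J/n)x^2+(1/2+I)\|y\|^2\le1+2J/n .
\end{align*}
The right side of \eqref{eq:hn} is therefore at most
\[ \lambda_0^n\prod_{a\ge1}(1-\lambda_a)^{-1}\le\frac{e^{2J}}{1-I}\le e^{2(I+J)}\le1+4(I+J). \]
The lemma follows from $\TV\le(\chi^2)^{1/2}/2$. \qed

\end{document}
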